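\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\CV}{\widehat{\mathrm{CV}}}
\newcommand{\Ntr}{N_{\mathrm{train},k}}
\newcommand{\Nva}{N_{\mathrm{val},k}}
\newcommand{\Nmin}{N_{\mathrm{val},\min}}
\newcommand{\Itr}{I_{\mathrm{train},k}}
\newcommand{\Iva}{I_{\mathrm{val},k}}
\newcommand{\etr}{\varepsilon_{\mathrm{train},k}}
\newcommand{\eva}{\varepsilon_{\mathrm{val},k}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Coupling Proof of the Fold-Weighting Bound\\ for Cross-Validation Under Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

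\begin{document}
\maketitle

\begin{abstract}
Baranovski (2026) bounds the excess deployment risk of weighted sliding-window cross-validation under drift. The proof controls the training blocks by the inequalities of McDiarmid and Hoeffding and a union bound over folds, and the overlapping validation blocks by a martingale and Azuma's inequality. We replace all of these steps with one classical coupling and a calculation of means. Any event that is not too rare can be forced by editing a few observations as they arrive, and a few edits barely change the bounds on the mean cross-validation score. So a misleading score is rare. The proof is self-contained and uses no martingale inequality or moment generating function. It gives the full theorem with smaller constants, and the number of folds disappears from the logarithm in the estimation term.
\end{abstract}

\section{Introduction}\label{sec:intro}

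A cross-validation score can mislead for three reasons. The distribution may have moved, a training sample may give a poor fit, and a validation sample may misjudge that fit. With sliding windows the last two are entangled, since the same observation validates some folds and trains others.

Theorem~2 of \citet{baranovski2026} accounts for all three. For any fixed fold weights, it bounds the excess deployment risk of the selected configuration by drift, estimation, and validation-noise terms. Its proof gives the two random terms separate tail bounds. For estimation, it combines McDiarmid's and Hoeffding's inequalities in each fold and takes a union bound over the $K$ folds. For validation, it breaks the folds into single observations, regroups them into martingale differences, bounds their conditional ranges, and applies Azuma's inequality.

We show that neither tail bound is needed. We ask only how the \emph{mean} score behaves when some observations are replaced on arrival. Means add however the folds depend on one another, so the calculation can be done for one fold. The proof has three steps.
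\begin{enumerate}
    \item An event of probability $p$ can be made certain by editing the $i$th observation with probability $\varepsilon_i$, where $\sum_i \varepsilon_i^2 \leq \frac12\log(1/p)$ (Lemma~\ref{lem:edit}).
    \item In units of the loss range, editing loosens the bounds on a fold's mean score by at most the edit rate of its validation block plus twice that of its training block (Lemma~\ref{lem:fold}).
    \item By Cauchy--Schwarz these rates are small unless $p$ is small. So the event that the score falls outside the loosened bounds must be rare (Theorem~\ref{thm:main}).
\end{enumerate}
The result is the bound of \citet{baranovski2026} with the logarithms $\log(6K/\delta)$, $\log(3J/\delta)$, and $\log(3/\delta)$ reduced to $\log(2/\delta)$, $\log(2J/\delta)$, and $\log(2/\delta)$. Here $J$ counts the configurations and $\delta$ is the failure probability.

Sections~\ref{sec:setup} and~\ref{sec:cv} recall the model and the procedure, Section~\ref{sec:results} states the results, and Section~\ref{sec:future} lists what remains open. The appendix has a table of notation followed by the complete proofs.

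\subsection{Related Work}\label{sec:related}

\paragraph{Model selection under drift.}
The model and the bound are due to \citet{baranovski2026}, whose proof is the only earlier one we know. We keep its deterministic ideas. These are to compare models under the final training mixture in one direction and under the fold's own mixture in the other, and to count the validation blocks that contain each observation. Its estimation lemma, which we do not need, follows \citet{mohri2012}. \citet{han2024} treat the related problem of comparing models on an adaptively chosen window.

\paragraph{Concentration by coupling.}
Lemma~\ref{lem:edit} is not new. It is the coupling of \citet{marton1986, marton1996} between a product measure and the same measure conditioned on an event, and \citet[Chapter~8]{boucheron2013} use this kind of coupling to derive McDiarmid's inequality. \citet{etesami2019} view concentration as online tampering with a sample, and track the same logarithmic potential that appears in our proof of the lemma. \citet{gavinsky2012} handle sums of functions of overlapping blocks by conditioning on the tail event and sharing its relative entropy among the blocks. Our contribution is the reduction of the cross-validation bound to Lemma~\ref{lem:fold}. It rests on the observation that, when the coupling is built in time order, the same edits account for both training and validation error in every fold.

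\section{Setup}\label{sec:setup}

We work in the setting of \citet{baranovski2026} and keep its numbering of assumptions. There are $T$ observed periods, and deployment takes place at time $T+s$ for some $s>0$. An observation $z=(x,y)$ lies in a measurable space $\mathcal{Z}=\mathcal{X}\times\mathcal{Y}$. For a measurable predictor $f$, a measurable loss $\ell$, and a probability measure $\mu$ on $\mathcal{Z}$, abbreviate
\[
\ell(f,z)=\ell(f(x),y), \qquad \mu(f)=\int \ell(f,z)\,\mu(dz).
\]

\subsection{Distributional Drift}

\begin{description}
    \item[Assumption 1 (Latent Drift Path).] The distribution at time $t\geq0$ is $P_{\theta(t)}$, written $P_t$, where $\theta$ is a continuous path in a metric space $(\Theta,d_\Theta)$ that indexes probability measures on $\mathcal{Z}$.

    \item[Assumption 2 (Independent Sampling).] Period $t\in\{1,\ldots,T\}$ supplies $B_t\geq1$ observations with law $P_t$, and all observations are independent.

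    \item[Assumption 3 (H\"older Drift).] For some $L>0$ and $\alpha\in(0,1]$, and all $\vartheta,\vartheta'\in\Theta$, we have $d_{\mathrm{TV}}(P_\vartheta,P_{\vartheta'})\leq L\,d_\Theta(\vartheta,\vartheta')^\alpha$, where $d_{\mathrm{TV}}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.
\end{description}

\noindent Thus $d_{\mathrm{TV}}(P_t,P_j)$ is at most
\[
\Delta(t,j)=\min\bigl(1,\;L\,d_\Theta(\theta(t),\theta(j))^\alpha\bigr).
\]
The choice $\theta(t)=t$ gives $\Delta(t,j)=\min(1,L|t-j|^\alpha)$, the case in the main text of \citet{baranovski2026}. A general path is the case in Appendix~F of that paper. We treat both together.

List the observations in time order as the \emph{record} $Z=(Z_1,\ldots,Z_n)$, and let $t_i$ be the period of $Z_i$.

\subsection{Hypothesis Classes}

Each configuration $\lambda$ in a set $\Lambda$ specifies a class $\mathcal{F}_\lambda$ of predictors.

\begin{description}
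    \item[Assumption 4 (Bounded Loss).] For some $M>0$, every predictor $f$ in every class satisfies $0\leq\ell(f,z)\leq M$ for all $z$.

    \item[Assumption 5 (Finite Configurations).] $J=|\Lambda|$ is finite.
\end{description}

\noindent For two mixtures $\mu=\sum_t a_tP_t$ and $\nu=\sum_j c_jP_j$ with given weights, put $\Delta(\mu,\nu)=\sum_{t,j}a_tc_j\Delta(t,j)$. The mean of a $[0,M]$-valued function changes by at most $M$ times the total variation distance, so every predictor $f$ in every class satisfies
\begin{equation}\label{eq:drift}
|\mu(f)-\nu(f)|\;\leq\;\sum_{t,j}a_tc_j\,|P_t(f)-P_j(f)|\;\leq\;M\Delta(\mu,\nu).
\end{equation}

\subsection{Deployment Risk and the Oracle}

The \emph{mixture} of a block $I\subseteq\{1,\ldots,n\}$ of observations is $|I|^{-1}\sum_{i\in I}P_{t_i}$. Fix a training width $h\geq1$, and let $Q_h$ be the mixture of the observations in the last $h$ periods.

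\begin{description}
    \item[Assumption 6 (Population Minimizer).] In each class $\mathcal{F}_\lambda$, some $f^\star_\lambda$ minimizes $Q_h(f)$.
\end{description}

\noindent The deployment risk of $\lambda$ is $\R(\lambda)=P_{T+s}(f^\star_\lambda)$, and the oracle $\lambda^\star$ minimizes $\R$ over $\Lambda$. Neither depends on the record.

\section{Sliding-Window Temporal Cross-Validation}\label{sec:cv}

Fix a validation width $m\geq1$ with $K=T-h-m+1\geq1$. For $k=1,\ldots,K$, fold $k$ has the training and validation blocks
\[
\Itr=\{i: k\leq t_i<k+h\}, \qquad \Iva=\{i: k+h\leq t_i<k+h+m\}.
\]
Their sizes are $\Ntr$ and $\Nva$, and their mixtures are $Q^{(k)}$ and $V^{(k)}$. Put $\Nmin=\min_k\Nva$, and let $\widehat{Q}^{(k)}$ be the empirical distribution of the training block.

The fit $\hat f_{\lambda,k}$ is a minimizer of $\widehat{Q}^{(k)}(f)$ over $\mathcal{F}_\lambda$, computed from the training block. As usual, we take it to exist and its loss at $z$ to be jointly measurable in the block and $z$. Given deterministic weights $w_k\geq0$ that sum to one, the scores are
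\[
\CV_k(\lambda)=\frac{1}{\Nva}\sum_{i\in\Iva}\ell(\hat f_{\lambda,k},Z_i),
\qquad
\CV_w(\lambda)=\sum_{k=1}^K w_k\,\CV_k(\lambda),
\]
and $\hat\lambda$ is any minimizer of $\CV_w$. In our notation, the four drift terms of \citet{baranovski2026} are
\[
q=\Delta(P_{T+s},Q_h),\quad
u_k=\Delta(V^{(k)},Q_h),\quad
r_k=\Delta(P_{T+s},Q^{(k)}),\quad
b_k=\Delta(V^{(k)},Q^{(k)}).
\]

\section{Main Results}\label{sec:results}

The last assumption limits overfitting on average.

\begin{description}
    \item[Assumption 7 (Statistical Complexity).] Each $\lambda$ has a constant $C_\lambda>0$ such that, for every fold $k$, the following supremum is measurable and
    \[
    \E\Bigl[\sup_{f\in\mathcal{F}_\lambda}\bigl(Q^{(k)}(f)-\widehat{Q}^{(k)}(f)\bigr)\Bigr]\leq\frac{C_\lambda}{\sqrt{\Ntr}}.
    \]
\end{description}

\noindent This is implied by the original Assumption~7, which asks for the same bound on every independent sample from the periods, and also for a population minimizer under each such sample's mixture.

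Assumption~7 concerns a mean, and we never turn it into a tail bound. Instead we apply it to a record that is then edited. An \emph{editing} is a random sequence $(Z_i,Z_i',e_i)_{i=1}^n$ in $\mathcal{Z}\times\mathcal{Z}\times\{0,1\}$ such that
\begin{enumerate}
    \item[(a)] $Z_i$ has law $P_{t_i}$ and is independent of $(Z_j,Z_j',e_j)_{j<i}$, and
    \item[(b)] $Z_i'=Z_i$ whenever $e_i=0$.
\end{enumerate}
In words, each observation arrives fresh and may then be replaced. By (a), $Z$ is a record satisfying Assumption~2. We call $Z'$ the \emph{edited record}, $\varepsilon_i=\E[e_i]$ the $i$th \emph{edit rate}, and $\|\varepsilon\|_2=(\sum_i\varepsilon_i^2)^{1/2}$ the \emph{cost}.

\begin{lemma}[Marton's coupling]\label{lem:edit}
Let Assumption~2 hold, and let $A\subseteq\mathcal{Z}^n$ be measurable with $p=\Prob(Z\in A)>0$. There is an editing with $Z'\in A$ almost surely and
\[
\|\varepsilon\|_2^2\leq\tfrac12\log(1/p).
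\]
\end{lemma}

Appendix~\ref{app:edit} gives the construction, which is one step of rejection sampling per observation.

\subsection{One Fold}

A prime on a score means that both fitting and scoring use the edited record $Z'$.

\begin{lemma}[One fold]\label{lem:fold}
Let Assumptions 1--7 hold. Fix an editing, a configuration $\lambda$, and a fold $k$, and let $\etr$ and $\eva$ be the averages of $\varepsilon_i$ over $\Itr$ and $\Iva$. Then
\begin{align*}
\R(\lambda)-\E\bigl[\CV'_k(\lambda)\bigr]
&\leq \min\bigl(M,\;Mq+Mu_k\bigr)+M\eva,\\
\E\bigl[\CV'_k(\lambda)\bigr]-\R(\lambda)
&\leq \min\Biggl(M,\;Mb_k+Mr_k+\frac{C_\lambda}{\sqrt{\Ntr}}+2M\etr\Biggr)+M\eva.
\end{align*}
\end{lemma}

An edit changes one loss by at most $M$. A validation edit is paid for once. A training edit is paid for twice, since it can flatter the fit and also penalize the model $f^\star_\lambda$ that the fit must beat. Appendix~\ref{app:fold} has the calculation.

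\subsection{Arbitrary Weights}

\begin{theorem}[Weighted Bound on Excess Deployment Risk]\label{thm:main}
Let Assumptions 1--7 hold, let $w$ and $\hat\lambda$ be as in Section~\ref{sec:cv}, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\boxed{\;
\begin{aligned}
\R(\hat\lambda)-\R(\lambda^\star)
&\;\leq\;\sum_{k=1}^K w_k\min\bigl(M,\;Mq+Mu_k\bigr)\\
&\quad+\sum_{k=1}^K w_k\min\Biggl(M,\;Mb_k+Mr_k+\frac{C_{\lambda^\star}}{\sqrt{\Ntr}}+M\sqrt{\frac{2\log(2/\delta)}{\Ntr}}\Biggr)\\
&\quad+M\|w\|_2\sqrt{\frac{m\log(2J/\delta)}{2\Nmin}}+M\|w\|_2\sqrt{\frac{m\log(2/\delta)}{2\Nmin}}.
\end{aligned}
\;}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
Summing Lemma~\ref{lem:fold} over the folds gives an interval that contains the mean score under every cheap editing. If the score often fell above that interval, or often fell below it, Lemma~\ref{lem:edit} would give a cheap editing under which it always did, and the mean would be outside the interval. We use the upper end for the oracle and the lower end for every configuration. The full proof is in Appendix~\ref{app:thm}.
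\end{proof}

Theorem~2 of \citet{baranovski2026} is \eqref{eq:main} with $\max_\lambda C_\lambda$ in place of $C_{\lambda^\star}$, and with $\log(6K/\delta)$, $\log(3J/\delta)$, and $\log(3/\delta)$ in place of the three logarithms, in that order. None of these changes lowers the right side, so that theorem follows. The equal-weight bound, Theorem~1 of that paper, is its case $w_k=1/K$.

\begin{remark}[Training noise also averages over folds]\label{rem:avg}
The term $M\sqrt{2\log(2/\delta)/\Ntr}$ may be deleted from every minimum in \eqref{eq:main} if the single term
\[
M\|w\|_2\sqrt{\frac{2h\log(2/\delta)}{\min_k\Ntr}}
\]
is added to the right side (end of Appendix~\ref{app:thm}). With equal weights and batches of size $B$, this term is $M\sqrt{2\log(2/\delta)/(KB)}$, which tends to zero as $K$ grows.
\end{remark}

\section{Future Work}\label{sec:future}

\paragraph{Weights chosen from the data.}
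We move the weights outside an expectation, which requires that edits leave them unchanged. For tuned weights one would also have to bound how far a few edits can move the weights.

\paragraph{Dependent observations.}
\citet{marton1996} extends the coupling to contracting Markov chains. Lemma~\ref{lem:fold} would still need a new argument there, since it uses the independence of each unedited validation point from the fit.

\appendix

\section{Notation Summary}\label{app:notation}

\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}cl@{}}
\toprule
\textbf{Symbol} & \textbf{Description} \\
\midrule
$\mu(f)$ & Mean loss of $f$ under $\mu$ \\
$Q_h,\;Q^{(k)},\;V^{(k)}$ & Mixtures of the final window and of the two blocks of fold $k$ \\
$f^\star_\lambda,\;\R(\lambda)$ & Minimizer of $Q_h(f)$ in $\mathcal{F}_\lambda$, and its mean loss under $P_{T+s}$ \\
$q,\;u_k,\;r_k,\;b_k$ & Drift terms (Section~\ref{sec:cv}) \\
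$Z,\;Z'$ & Record and edited record \\
$\CV,\;\CV'$ & Scores computed from $Z$ and from $Z'$ \\
$e_i,\;\varepsilon_i$ & Indicator and probability of an edit at observation $i$ \\
$\etr,\;\eva$ & Average edit rates in the two blocks of fold $k$ \\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Lemma~\ref{lem:edit}}\label{app:edit}

We use Pinsker's inequality. If $\varphi$ is a bounded probability density with respect to a probability measure $P$, and $d=\int(1-\varphi)_+\,dP=\int(\varphi-1)_+\,dP$, then $2d^2\leq\int\varphi\log\varphi\,dP$.\footnote{For completeness, here is the standard proof \citep[Lemma~2.5]{tsybakov2009}. The function $(2x+4)(x\log x-x+1)-3(x-1)^2$ is nonnegative on $[0,\infty)$, since it and its derivative vanish at $1$ and its second derivative is $4(\log x+1/x-1)\geq0$. By Cauchy--Schwarz, $4d^2=(\int|\varphi-1|\,dP)^2\leq\int\frac{2\varphi+4}{3}\,dP\int(\varphi\log\varphi-\varphi+1)\,dP=2\int\varphi\log\varphi\,dP$.}

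\begin{proof}[Proof of Lemma~\ref{lem:edit}]
Let $p_i(z_1,\ldots,z_i)=\Prob\bigl((z_1,\ldots,z_i,Z_{i+1},\ldots,Z_n)\in A\bigr)$, so that $p_0=p$ and $p_n$ is the indicator of $A$. We build the editing in time order, keeping $\pi_i=p_i(Z_1',\ldots,Z_i')$ positive. After $i-1$ steps, Fubini's theorem shows that
\[
\varphi_i(z)=p_i(Z_1',\ldots,Z_{i-1}',z)/\pi_{i-1}
\]
is a probability density with respect to $P_{t_i}$. Draw a fresh $Z_i\sim P_{t_i}$. With probability $\min(1,\varphi_i(Z_i))$, set $e_i=0$ and $Z_i'=Z_i$. Otherwise set $e_i=1$ and draw $Z_i'$ from the density proportional to $(\varphi_i-1)_+$. Conditions (a) and (b) hold by construction.

Given the earlier steps, an edit has probability $d_i=\int(1-\varphi_i)_+\,dP_{t_i}=\int(\varphi_i-1)_+\,dP_{t_i}$, so $Z_i'$ has density $\min(1,\varphi_i)+(\varphi_i-1)_+=\varphi_i$. Hence $\pi_i=\pi_{i-1}\varphi_i(Z_i')>0$ almost surely. At $i=n$ this says that $Z'\in A$ and $\pi_n=1$. Since $\varepsilon_i=\E[d_i]$, Jensen's and Pinsker's inequalities give
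\[
2\sum_{i=1}^n\varepsilon_i^2
\;\leq\;\sum_{i=1}^n\E[2d_i^2]
\;\leq\;\sum_{i=1}^n\E\int\varphi_i\log\varphi_i\,dP_{t_i}
\;=\;\sum_{i=1}^n\E\Bigl[\log\frac{\pi_i}{\pi_{i-1}}\Bigr]
\;=\;\log\frac1p.
\]
Each $\log\pi_i$ is integrable, because $(Z_1',\ldots,Z_i')$ has density $p_i/p$ with respect to the law of $(Z_1,\ldots,Z_i)$ and $x\log x$ is bounded on $[0,1]$.
\end{proof}

\section{Proof of Lemma~\ref{lem:fold}}\label{app:fold}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
Let $f$ be the fit on the edited training block, let $g=f^\star_\lambda$, and put $v=\E[V^{(k)}(f)]$. For $i\in\Iva$, condition (a) makes $Z_i$ independent of $f$, so $\E[\ell(f,Z_i)]=\E[P_{t_i}(f)]$. By (b), $|\ell(f,Z_i')-\ell(f,Z_i)|\leq Me_i$. Averaging over the block,
\[
\bigl|\E[\CV'_k(\lambda)]-v\bigr|\leq M\eva.
\]
It remains to compare $v$ with $\R(\lambda)=P_{T+s}(g)$. Both lie in $[0,M]$, which gives the two caps at $M$.

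\emph{Underestimate.} Apply \eqref{eq:drift}, then the optimality of $g$ under $Q_h$, then \eqref{eq:drift} again:
\[
\R(\lambda)\;\leq\;Q_h(g)+Mq\;\leq\;\E[Q_h(f)]+Mq\;\leq\;v+Mq+Mu_k.
\]

\emph{Overestimate.} Recall that $\widehat{Q}^{(k)}$ is the empirical distribution of the unedited training block. On the edited block, $f$ has no larger average loss than $g$. Undoing the edits changes each of these two averages by at most $M$ times the fraction of the block that was edited, and this fraction has mean $\etr$. So
\[
\E[\widehat{Q}^{(k)}(f)]\;\leq\;\E[\widehat{Q}^{(k)}(g)]+2M\etr\;=\;Q^{(k)}(g)+2M\etr.
\]
The supremum in Assumption~7 covers the random predictor $f\in\mathcal{F}_\lambda$, so
\[
\E[Q^{(k)}(f)]\;\leq\;Q^{(k)}(g)+\frac{C_\lambda}{\sqrt{\Ntr}}+2M\etr.
\]
By \eqref{eq:drift}, the left side is at least $v-Mb_k$, and $Q^{(k)}(g)\leq\R(\lambda)+Mr_k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} (Weighted Bound)}\label{app:thm}

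\begin{proof}
Fix $\lambda\in\Lambda$ and $\eta\in(0,1)$, put $\beta=\sqrt{\log(1/\eta)/2}$, and consider any editing of cost at most $\beta$. By Cauchy--Schwarz, $\etr\leq\beta/\sqrt{\Ntr}$. Likewise, since no observation belongs to more than $m$ validation blocks,
\begin{equation}\label{eq:cs}
\sum_k w_k\,\eva
\;\leq\;\|w\|_2\Biggl(\sum_k\frac{1}{\Nva}\sum_{i\in\Iva}\varepsilon_i^2\Biggr)^{1/2}
\;\leq\;\beta\|w\|_2\sqrt{\frac{m}{\Nmin}}.
\end{equation}
Summing Lemma~\ref{lem:fold} with weights $w_k$ therefore gives
\begin{equation}\label{eq:mean}
-U(\eta)\;\leq\;\E\bigl[\CV'_w(\lambda)\bigr]-\R(\lambda)\;\leq\;W_\lambda(\eta),
\end{equation}
where
\begin{align*}
U(\eta)&=\sum_k w_k\min\bigl(M,\;Mq+Mu_k\bigr)+M\beta\|w\|_2\sqrt{\frac{m}{\Nmin}},\\
W_\lambda(\eta)&=\sum_k w_k\min\Biggl(M,\;Mb_k+Mr_k+\frac{C_\lambda+2M\beta}{\sqrt{\Ntr}}\Biggr)+M\beta\|w\|_2\sqrt{\frac{m}{\Nmin}}.
\end{align*}

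Each of the two events
\[
\bigl\{\CV_w(\lambda)-\R(\lambda)<-U(\eta)\bigr\},
\qquad
\bigl\{\CV_w(\lambda)-\R(\lambda)>W_\lambda(\eta)\bigr\}
\]
has probability less than $\eta$. Otherwise Lemma~\ref{lem:edit} would give an editing of cost at most $\beta$ under which $\CV'_w(\lambda)$ satisfies the same strict inequality almost surely, and so also in mean, contradicting \eqref{eq:mean}.

Exclude the first event for each $\lambda$ with $\eta=\delta/(2J)$, and the second for $\lambda^\star$ with $\eta=\delta/2$. With probability at least $1-\delta$ none of them occurs, and then
\[
\R(\hat\lambda)-U\bigl(\delta/(2J)\bigr)\;\leq\;\CV_w(\hat\lambda)\;\leq\;\CV_w(\lambda^\star)\;\leq\;\R(\lambda^\star)+W_{\lambda^\star}(\delta/2).
\]
This is \eqref{eq:main}.
\end{proof}

For Remark~\ref{rem:avg}, move $2M\etr$ outside the minimum in Lemma~\ref{lem:fold}, which can only enlarge the bound. No observation belongs to more than $h$ training blocks, so the argument for \eqref{eq:cs} gives $\sum_k w_k\,\etr\leq\beta\|w\|_2\sqrt{h/\min_k\Ntr}$. The rest of the proof is the same.

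\end{document}
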